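# Indirect Versus Direct Surveys in Finite Samples: A Sharp Factor of 4/3 in Each Tail Under a Degree-Variance Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In an indirect survey, respondents count the members of a hidden population among the people they know. Srivastava et al. (2024) showed, under a normal approximation, that such a survey is at least as accurate as a direct survey of equal size when the degree variance satisfies a certain bound. We determine how much of this conclusion holds without the approximation, for independently sampled respondents under the same bound. The sample mean can be exponentially more likely than the direct survey to make a given error. We construct a randomized estimator, using only the answers and the mean degree, whose upper and lower tail probabilities are at most $4/3$ times those of the direct survey. This holds for every sample size, prevalence and threshold at once. For every sample size, no estimator with the same inputs achieves a smaller factor in both tails, and we find the exact trade-off between the tails. For absolute error, the best factor lies between $1.31$ and $4/3$. When the mean degree is constant over time, the factor $4/3$ extends to moving averages and to bands around the whole trend. Finally, we give examples just outside the variance bound where every estimator loses an exponential factor.

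## 1 Introduction

A direct survey asks each respondent whether they belong to a hidden population, such as the people currently infected with a disease. An *indirect* survey asks how many of their acquaintances do. One answer then covers many people. However, respondents know different numbers of people and cases cluster, so a few answers can be very large.

Srivastava et al. (2024) weighed these effects in a latent graph model. Their Theorem 2 says that, under a bound on the degree variance, the rescaled mean answer is no more likely than the direct estimate to miss the prevalence by more than $\lambda$, for any $\lambda>0$. The proof treats both sample means as normal, so it compares two variances. That comparison does not cover small expected counts, as at the start of an outbreak, or small error probabilities, as in daily monitoring.

We ask (i) whether *any* estimator makes the comparison valid in finite samples, and (ii) if not, *how close* an estimator can come. The answers are no, and a factor of exactly $4/3$ in each tail.

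### 1.1 Related Work

**Indirect surveys.** Laga, Bao, and Niu (2021) review the Network Scale-Up Method. Díaz-Aranda et al. (2025) prove Chernoff-type bounds for it on random networks, and a lower bound on adversarial networks. Their estimators use each respondent's degree, and their upper bounds assume uniformly chosen neighbors. We keep the model of Srivastava et al., where degrees are unobserved and only pairwise correlations are constrained.

**Mean estimation with two moments.** Catoni (2012) and Lee and Valiant (2022) obtain the asymptotically optimal sub-Gaussian deviation at a prescribed confidence level. Van Parys and Zwart (2026) study optimal heavy-tailed mean estimators through convex analysis. Devroye et al. (2016) cover many confidence levels with one estimator when the variance is known. They lose a constant factor in the deviation, and hence in the *exponent* of the error probability. For our model, we cover all levels and lose only a constant factor in the *probability*, and that constant is optimal.

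**Comparison with Bernoulli variables.** The closest result is by Bentkus (2004). He bounds one tail of a sum of variables that are bounded on one side by $e^2/2$ times an interpolated binomial tail. Here this controls underestimation by the sample mean, but not overestimation. Nishiyama (2021) shows that two-point laws minimize $\alpha$-divergences, $\alpha\in[-1,2]$, for given means and variances. This suggests that direct surveys are the worst case at the level of exponents.

Several of our tools are classical. Rounding $[0,1]$-valued data to random bits is a standard device (e.g., Agrawal and Goyal 2012). So is the fact that the second moment of a multilinear polynomial depends on only two moments of its independent inputs (e.g., Mossel, O'Donnell, and Oleszkiewicz 2010). We count sign changes as in Descartes' rule (Pólya and Szegő 1976, Part V), and one lower bound uses the extremal law of Cantelli's inequality. To our knowledge, the estimator, its convexity property and the sharp constants are new.

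### 1.2 Contributions

All survey results assume independently sampled respondents.

- We show that the sample mean can lose an exponential factor to the direct survey while the degree condition holds (Theorem 1).
- Under that condition, we turn $n$ indirect answers into a count whose tails are at most $4/3$ times those of $n$ direct answers (Theorem 2 and Corollary 1).
- For constant mean degree, we extend the factor $4/3$ to windows and bands. We also transfer any single yes/no rule with factor $3/2$ (Theorems 3 and 4).
- For estimators that know the mean degree but not the degree distribution, we determine all achievable pairs of tail factors, for every $n$ (Theorem 5). A loss remains for absolute error and on restricted prevalence ranges (Theorem 6).
- We give examples showing that no estimator allows the degree condition to be relaxed by a constant factor (Theorem 7).

Proofs are in the Supplementary Material.

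## 2 Methodology

### 2.1 Latent Graph Formulation

At time $t$, a fraction $f_t$ of the population is hidden. A random respondent has in-degree $D$ in a directed graph, with mean $\mu_D>0$ and variance $\sigma_D^2$. The respondent reports only the number $X_t$ of hidden in-neighbors. We use Assumption 1 and Definition 1 of Srivastava et al. in the following form.

**Definition 1.** A *survey law* with prevalence $f_t$ is a distribution of integers $0\le X_t\le D$ such that, for some $\phi_t\in[0,1]$,
$$\mathbb E(X_t\mid D)=Df_t,\qquad \mathbb E\big(X_t(X_t-1)\mid D\big)=D(D-1)\phi_tf_t .$$
It has *independent memberships* if $X_t\sim\mathrm{Bin}(D,f_t)$ given $D$. In that case $\phi_t=f_t$.

Every such law with finite support and rational probabilities comes from a finite graph. Take a large population, fix the hidden set, and give the appropriate fraction of nodes $x$ hidden and $d-x$ other in-neighbors.

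**Assumption 1.** All answers are independent, and $\mu_D$ does not depend on $t$.

Definition 1 gives
$$\mathbb E X_t=\mu_Df_t,\qquad \mathbb E X_t^2=\kappa_t\,\mathbb E X_t,\qquad \kappa_t:=1+\phi_t\Big(\mu_D-1+\frac{\sigma_D^2}{\mu_D}\Big). \tag{1}$$
The *degree condition* of Srivastava et al. is
$$\phi_t\,\sigma_D^2\le\mu_D(\mu_D-1)(1-\phi_t),\qquad\text{equivalently}\qquad\kappa_t\le\mu_D. \tag{2}$$
We drop the index $t$ when only one time is involved.

**Comparison against direct reporting.** Let $\bar X$ be the mean of $n$ indirect answers. Let $\bar Y$ be the mean of $n$ direct answers, so that $n\bar Y\sim\mathrm{Bin}(n,f)$.

**Theorem 1.** *Consider a survey law with bounded degrees, $0<f\le1/2$, equality in (2), and $P(X\notin\{0,\mu_D\})>0$. For every $\lambda\in(0,1-f)$ there is $c>0$ such that, for all large $n$,*
$$P(|\bar X/\mu_D-f|>\lambda)\ \ge\ e^{cn}\,P(|\bar Y-f|>\lambda).$$

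For an example, take independent memberships with $f=0.2$, and let $D=50$ with probability $9/49$ and $D=1$ otherwise. Then $\mu_D=10$ and $\sigma_D^2=360$. This is the boundary case of the numerical illustration in Srivastava et al. Thus ***a finite-sample comparison needs an estimator other than the sample mean.***

### 2.2 A Synthetic Direct Count

If the rescaled answers $w_i$ lay in $[0,1]$, we could toss coins with these biases and count the heads. The count would have generating function $\prod_i(1-w_i+w_iz)$. We use the same polynomial when some $w_i$ exceed 1, although its coefficients can then be negative.

**Definition 2.** For $w\in[0,\infty)^n$ and $k\ge0$, define
$$\sum_{k\ge 0}u_kz^k=\prod_{i=1}^n(1-w_i+w_iz),\qquad F_k=\sum_{l\le k}u_l,\qquad G_k=\max\Big\{0,\ \min_{l\ge k}F_l\Big\}.$$
Given $A\ge1$, draw $U$ uniformly from $[1-1/A,\,1]$, independently of the data. The *synthetic count* is
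$$K=\min\{k\ge0:G_k\ge U\}.$$
Unless stated otherwise, $A=4/3$.

Since $F_k=1$ for $k\ge n$, we have $0\le G_0\le\dots\le G_n=1$ and $0\le K\le n$. Computing $K$ takes $O(n^2)$ arithmetic operations. Exact arithmetic is advisable, because large terms can cancel.

The sequence $F_k$ may oscillate, but it is monotone after its last nonpositive term.

**Lemma 1.** *If $F_l>0$ for all $l\ge k$, then $F_k\le F_{k+1}\le\cdots$. Hence $G_k\in\{0,F_k\}$ for every $k$.*

**Lemma 2.** *$G_k$ is a convex function of each $w_i\in[0,\infty)$ when the other coordinates are fixed.*

Lemma 2 lets the mean control the upper tail of $K$. Lemma 1 lets the second moment control the lower tail.

**Theorem 2.** *Let $W_1,\dots,W_n\ge0$ be random variables and $p_1,\dots,p_n$ constants with*
$$\mathbb E(W_i\mid W_1,\dots,W_{i-1})=p_i,\qquad\mathbb E(W_i^2\mid W_1,\dots,W_{i-1})\le p_i. \tag{3}$$
*Let $S$ be a sum of independent Bernoulli$(p_i)$ variables. Suppose that*
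$$A(1-g)+Bg^2\ge1\qquad\text{for all }g\in[0,1]. \tag{4}$$
*Then the synthetic count of $W$ with parameter $A$ satisfies, for all $k$,*
$$P(K>k)\le A\,P(S>k),\qquad P(K\le k)\le B\,P(S\le k).$$

Condition (3) forces $p_i\in[0,1]$. Condition (4) holds for $A=B=4/3$, because $1-g+g^2\ge3/4$. By (1), the variables $W_i=X_i/\mu_D$ satisfy (3) with $p_i=f$ whenever (2) holds.

**Corollary 1.** *Let $\hat f=K/n$, where $K$ is computed from the answers divided by $\mu_D$. Under (2), for all $n\ge1$ and $\lambda>0$,*
$$P(|\hat f-f|>\lambda)\ \le\ \tfrac43\,P(|\bar Y-f|>\lambda).$$

So ***one estimator comes within a factor of 4/3 of the direct survey at every error level.*** Integrating over $\lambda$ gives the same factor for the mean absolute error and the mean squared error.

### 2.3 Leveraging the Temporal Dimension

To follow a trend, it is enough to know a number $\kappa$ with $\kappa\ge\kappa_t$ for all $t$. Put $\rho=\mu_D/\kappa$. By (1), the answers divided by $\kappa$ satisfy (3), with mean $\rho f_t$ at time $t$. The benchmark is therefore a direct survey at prevalence $\rho f_t$. Computing $K$ does not require $\rho$, and $\rho$ does not affect the shape of the curve. Under (2), the choice $\kappa=\mu_D$ is allowed and gives $\rho=1$.

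**Theorem 3.** *Suppose Assumption 1 holds and $\kappa\ge\kappa_t$ for all $t$. For a window of days containing $m$ answers, let $K$ be the synthetic count of these answers divided by $\kappa$. Let $S$ be the count in a direct survey with the same daily sample sizes and prevalences $\rho f_s$.*

*(a) If $f_t>0$ and $|f_s-f_t|\le\gamma f_t$ for every day $s$ in the window, then for $\lambda>\gamma$,*
$$P\Big(\Big|\frac K{m\rho}-f_t\Big|>\lambda f_t\Big)\le\frac43P\Big(\Big|\frac S{m\rho}-f_t\Big|>\lambda f_t\Big)\le\frac83\exp\Big(-\frac{m\rho f_t(\lambda-\gamma)^2}{2(1+\lambda)}\Big).$$
*The first inequality holds for every trend and every $\lambda>0$.*

*(b) For disjoint windows $j=1,\dots,T$ with independent draws of $U$, and any intervals $I_j$,*
$$P(K_j\notin I_j\text{ for some }j)\le\tfrac43\,P(S_j\notin I_j\text{ for some }j).$$

In (a), $S/m$ is the direct survey's moving average, weighted by sample size. The window may be centered or trailing. Unlike Theorems 3 and 4 of Srivastava et al., the bound needs no normal approximation and no smoothness of $\phi_t$. Part (b) shows that ***the factor does not grow with the length of the time series.***

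Other questions, such as whether the curve has peaked, can be transferred one at a time.

**Theorem 4.** *For every $\mathcal A\subseteq\{0,1\}^n$ there is a randomized yes/no rule on $[0,\infty)^n$, depending only on $\mathcal A$, with the following property. If $W$ satisfies (3) and $Y$ has independent Bernoulli$(p_i)$ coordinates, then on input $W$,*
$$P(\text{yes})\le\tfrac32P(Y\in\mathcal A),\qquad P(\text{no})\le\tfrac32P(Y\notin\mathcal A).$$

Hence any test for direct surveys has an indirect version with at most $3/2$ times its false alarm and miss probabilities, under every trend. We do not claim that this rule is efficiently computable.

## 3 Lower Bounds and Analysis

### 3.1 The Optimal Factors

In this subsection, an *estimator* is any randomized function of $\mu_D$ and $n$ answers from one survey law.

**Definition 3.** A pair $(A,B)$ is *achievable* for $n$ if some estimator satisfies
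$$P(\hat f>x)\le A\,P(\bar Y>x),\qquad P(\hat f\le x)\le B\,P(\bar Y\le x)$$
for all real $x$ and all survey laws obeying (2).

The obstacle is that respondents with small networks at high prevalence can answer exactly like typical respondents at low prevalence.

**Lemma 3.** *Let $0<f'<f<1$ and*
$$0<\omega<\Big(1+\frac{(f-f')^2}{f(1-f)}\Big)^{-1}.$$
*There are survey laws $P_f$ and $P_{f'}$ with these prevalences, independent memberships, bounded degrees and the same $\mu_D$, both obeying (2), such that $P_f(X=x)\ge\omega P_{f'}(X=x)$ for all $x$.*

**Theorem 5.** *For every $n\ge1$, the pair $(A,B)$ is achievable if and only if (4) holds. Condition (4) remains necessary if only laws with independent memberships are considered.*

Taking $g=1/2$ shows that ***the best common factor is exactly 4/3 for every sample size.*** The two tails behave differently. The pair $(2,1)$ is achievable, so underestimation can be made no more likely than in a direct survey. No pair $(1,B)$ is achievable, however large $B$ is.

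The loss persists under weaker requirements. Let $\Phi$ be the standard normal distribution function.

**Theorem 6.** *The following hold even if only laws with independent memberships are considered.*

*(a) Fix $n$. If an estimator satisfies $P(|\hat f-f|>\lambda)\le C\,P(|\bar Y-f|>\lambda)$ for all $\lambda>0$ and all laws obeying (2), then*
$$C\ge(1-e^{-1/2}+e^{-1})^{-1}>1.31 .$$
*For $n=1$, $C\ge4/3$.*

*(b) Let $C_n(I)$ be the infimum of the $C$ for which $(C,C)$ is achievable when $f$ is known to lie in a nonempty open interval $I\subseteq(0,1)$. If $I=(0,f_{\max})$, then $C_n(I)\to4/3$. For every $I$,*
$$\liminf_{n\to\infty}C_n(I)\ge\big(\Phi(1/2)+e\,\Phi(-3/2)\big)^{-1}>1.14 .$$

The last bound uses only deviations of order $n^{-1/2}$. So even on the scale of the central limit theorem, no estimator matches both tails of the direct survey uniformly over the model.

### 3.2 The Degree Condition

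Theorem 3 compares an indirect survey with a direct one whose prevalence is multiplied by $\rho=\mu_D/\kappa$. For integer $\kappa$, this multiplier cannot be increased.

**Theorem 7.** *Let $\kappa\ge1$ be an integer, $\mu_D>0$ and $\rho'>\mu_D/\kappa$. There are two survey laws with $\kappa_t=\kappa$ and a common degree distribution of mean $\mu_D$, and constants $\lambda,c>0$, with the following property. For all large $n$, every randomized function $\hat f$ of the answers satisfies, under at least one of the two laws,*
$$P(|\hat f-f|>\lambda)\ge e^{cn}\,P\Big(\Big|\frac{S'}{n\rho'}-f\Big|>\lambda\Big),\qquad S'\sim\mathrm{Bin}(n,\rho'f).$$

Take $\rho'=1$ and $\mu_D$ slightly below $\kappa$. Then ***an arbitrarily small violation of (2) can cost every estimator an exponential factor,*** even if the degree distribution is known.

## 4 Discussion

**Survey design.** The guarantee improves with $\mu_D/\kappa$, so a question should reach many people whose memberships are weakly correlated. For $\mu_D=10$, $\sigma_D^2=360$ and $\phi_t\le0.02$, equation (1) allows $\kappa=1.9$. Up to the factor $4/3$, this survey is as accurate as a direct survey of a condition that is over five times as common.

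**Knowledge of scale.** Some input such as $\mu_D$ or $\kappa$ is necessary. Consider independent memberships with $f=1/4$, where $D=5$ with probability $1/4$ and $D=1$ otherwise. Consider also $D\equiv5$ with $f=1$. Both laws obey (2), and both can produce the sample $(5,\dots,5)$. Suppose $\hat m$ estimates $\mu_Df$ from the answers alone, and $\hat m/\mu_D$ satisfies Corollary 1 with some finite factor. On this sample, the first law forces $\hat m\le5/2$ and the second forces $\hat m=5$, a contradiction.

**Limitations.** Our guarantees are worst-case, and we report no experiments. The sample mean can have a smaller typical error when $\kappa$ is a loose bound. The laws in Lemma 3 have large mean degree, so a fixed small $\mu_D$ may allow a smaller factor. Two constants remain undetermined. The best factor for absolute error with $n\ge2$ lies in $[1.31,4/3]$. The best factor for arbitrary yes/no rules lies in $[4/3,3/2]$, since the proof of Theorem 5 uses only the event $\{\bar Y=0\}$.

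## 5 Conclusions

Under the degree condition, $n$ independent indirect answers and the mean degree can replace $n$ direct answers at a cost of $4/3$ in each tail probability. This cost cannot be lowered at any sample size. For constant mean degree, it does not accumulate over windows or along a trend. The sample mean achieves no constant factor, and just outside the degree condition there are examples where no estimator does.

## References

Agrawal, S.; and Goyal, N. 2012. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*.

Bentkus, V. 2004. On Hoeffding's inequalities. *Annals of Probability*, 32(2): 1650–1673.

Catoni, O. 2012. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP Probabilités et Statistiques*, 48(4).

Dembo, A.; and Zeitouni, O. 1998. *Large Deviations Techniques and Applications*. Springer, 2nd edition.

Devroye, L.; Lerasle, M.; Lugosi, G.; and Oliveira, R. I. 2016. Sub-Gaussian mean estimators. *Annals of Statistics*, 44(6).

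Díaz-Aranda, S.; Ramírez, J. M.; Daga, M.; Champati, J. P.; Aguilar, J.; Lillo, R. E.; and Fernández Anta, A. 2025. Error bounds for the Network Scale-Up Method. *KDD*. arXiv:2407.10640.

Laga, I.; Bao, L.; and Niu, X. 2021. Thirty years of the network scale-up method. *Journal of the American Statistical Association*, 116(535).

Lee, J. C. H.; and Valiant, P. 2022. Optimal sub-Gaussian mean estimation in $\mathbb R$. *FOCS 2021*. arXiv:2011.08384.

Mossel, E.; O'Donnell, R.; and Oleszkiewicz, K. 2010. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 171(1).

Nishiyama, T. 2021. Tight lower bounds for $\alpha$-divergences under moment constraints and relations between different $\alpha$. arXiv:2105.12972.

Pólya, G.; and Szegő, G. 1976. *Problems and Theorems in Analysis II*. Springer.

Srivastava, A.; Ramírez, J. M.; Díaz-Aranda, S.; Aguilar, J.; Ortega, A.; Fernández Anta, A.; and Lillo, R. E. 2024. Nowcasting temporal trends using indirect surveys. *AAAI*. arXiv:2307.06643.

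van Parys, B. P. G.; and Zwart, B. 2026. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

# Supplementary Material

## A Proofs

Write $x_+=\max\{x,0\}$ and $\mathrm{kl}(a,p)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}$. We use three standard facts (Dembo and Zeitouni 1998, Sections 2.2 and 3.4).

- *Chernoff's bound.* The mean of $n$ independent Bernoulli$(p)$ variables is at least $a>p$, or at most $a<p$, with probability at most $e^{-n\,\mathrm{kl}(a,p)}$.
- *Cramér's theorem.* For a bounded variable $W$ and $\mathbb EW<a<\operatorname{ess\,sup}W$, the mean of $n$ independent copies exceeds $a$ with probability $e^{-nR+o(n)}$. Here $R=\max_{s>0}(sa-\log\mathbb Ee^{sW})$, and the maximum is attained.
- *Chernoff's theorem.* The least sum of the two error probabilities in testing Bernoulli$(p)$ against Bernoulli$(q)$ from $n$ samples is $e^{-nR+o(n)}$. Here $R=-\min_{0\le s\le1}\log\big(p^sq^{1-s}+(1-p)^s(1-q)^{1-s}\big)$.

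**Proof of Theorem 1.** Let $W=X/\mu_D$. Equality in (2) gives $\mathbb EW=\mathbb EW^2=f$. Define $W^*$ by $P(W^*=w)=wP(W=w)/f$. It has mean 1, and by hypothesis it is not constant. So $W$ exceeds 1 with positive probability, and Jensen's inequality gives
$$\mathbb EW^j=f\,\mathbb E(W^*)^{j-1}>f\qquad(j\ge3).$$
Hence $\mathbb Ee^{sW}>1-f+fe^s$ for all $s>0$.

Let $a=f+\lambda<1$, and let $s>0$ attain the Cramér rate $R$ of $W$ at $a$. Then
$$R<sa-\log(1-f+fe^s)\le\mathrm{kl}(f+\lambda,f).$$
The indirect error probability is at least $e^{-nR+o(n)}$.

The second derivative of $\mathrm{kl}(x,f)$ in $x$ is $1/(x(1-x))$. Since $f\le1/2$, it is at least as large at $f-y$ as at $f+y$. So $\mathrm{kl}(f-\lambda,f)\ge\mathrm{kl}(f+\lambda,f)$ when $\lambda\le f$, and the lower tail is empty otherwise. The direct error probability is therefore at most $2e^{-n\,\mathrm{kl}(f+\lambda,f)}$. ∎

**Proof of Lemma 1.** Let $V(a)$ be the number of sign changes of a sequence $a=(a_0,a_1,\dots)$, ignoring zeros, and set $a_{-1}=0$. Let $j$ be the number of indices with $w_i>1$. Multiplying a polynomial by $1-x+xz$ transforms both its coefficients and their partial sums by the rule
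$$a_l\ \mapsto\ a'_l=(1-x)a_l+xa_{l-1}.$$

*Step 1: $V(u)\le j$.* The product of the $j$ factors with $w_i>1$ has $j+1$ coefficients, so it has at most $j$ sign changes. Each remaining factor has $x\in[0,1]$, so $a'_l$ lies between $a_{l-1}$ and $a_l$. Inserting each $a'_l$ between these two terms creates no sign change. Deleting the old terms creates none either.

*Step 2: $V(F)\ge j$.* This time, multiply by the factors with $w_i>1$ last. It suffices to show that each adds a sign change to the sequence $a$ of partial sums, which is eventually equal to 1. For $x>1$, put $s=(x-1)/x\in(0,1)$ and $b_l=s^la_l$. Then
$$a'_l=-xs^{1-l}(b_l-b_{l-1}),\qquad b_{-1}=0,\qquad b_l\to0 .$$
Let $v=V(a)$. Choose $l_0<\dots<l_v$ at which $b$ is nonzero and alternates in sign. Put $l_{-1}=-1$, and choose $l_{v+1}>l_v$ with $|b_{l_{v+1}}|<|b_{l_v}|$. The $v+2$ differences $b_{l_i}-b_{l_{i-1}}$, for $0\le i\le v+1$, are nonzero and alternate in sign. Each is a sum of consecutive increments $b_l-b_{l-1}$, one of which must share its sign. Hence $V(a')\ge v+1$.

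*Step 3.* Suppose $F_l>0$ for all $l\ge k$. Then all sign changes of $F$ occur within $F_0,\dots,F_k$. By Step 2, there are $l_0<\dots<l_j=k$ at which $F$ is nonzero and alternates in sign. Put $l_{-1}=-1$. Each block $l_{i-1}<l\le l_i$ contains a term $u_l$ with the sign of $F_{l_i}$. So $u_0,\dots,u_k$ contains $j+1$ terms of alternating sign, the last of them positive.

By Step 1, no later $u_l$ is negative. Thus $F_k\le F_{k+1}\le\cdots$ and $G_k=F_k$. If instead $F_l\le0$ for some $l\ge k$, then $G_k=0$. ∎

**Proof of Lemma 2.** Fix all coordinates except $x=w_i$. Each $F_l$ is affine in $x$, and $F_l\equiv1$ for $l\ge n$. Let
$$I=\{x\ge0:F_k(x)>0\},\qquad J=\{x\ge0:F_l(x)>0\text{ for all }l\ge k\}.$$
Then $I$ is an interval and $J$ is a relatively open subset of $I$. By Lemma 1, on $J$ we have $F_l\ge F_k$ for all $l\ge k$. These inequalities pass to limits, so $J$ is also closed in $I$. Therefore $J=\emptyset$ or $J=I$. In the first case $G_k\equiv0$. In the second case $G_k=(F_k)_+$ on $[0,\infty)$, by Lemma 1. Both functions are convex. ∎

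**Proof of Theorem 2.** Condition (4) implies $A,B\ge1$, so we may assume that $k$ is a nonnegative integer. Let $Y_i$ be independent Bernoulli$(p_i)$ variables with sum $S$, and let $p=(p_1,\dots,p_n)$. From Definition 2,
$$F_k(Y)=\mathbf 1\{S\le k\},\qquad G_k(p)=F_k(p)=P(S\le k).$$
By Lemma 2, we can apply the conditional Jensen inequality to $W_n,W_{n-1},\dots,W_1$ in turn. This gives
$$\mathbb E\,G_k(W)\ge G_k(p)=P(S\le k). \tag{5}$$

Next, let $Q$ be any polynomial that is affine in each variable. Write $Q=Q_0+w_n(Q_1-Q_0)$, where $Q_0$ and $Q_1$ do not involve $w_n$. By (3),
$$\mathbb E(Q^2\mid W_1,\dots,W_{n-1})\le Q_0^2+2p_nQ_0(Q_1-Q_0)+p_n(Q_1-Q_0)^2=(1-p_n)Q_0^2+p_nQ_1^2 .$$
Induction on $n$ yields $\mathbb E\,Q(W)^2\le\mathbb E\,Q(Y)^2$. Taking $Q=F_k$ and using Lemma 1,
$$\mathbb E\,G_k(W)^2\le\mathbb E\,F_k(W)^2\le P(S\le k). \tag{6}$$

Finally, $K\le k$ if and only if $U\le G_k$. Therefore, by (4),
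$$P(K\le k\mid W)=\big(1-A(1-G_k)\big)_+\le B\,G_k^2,\qquad P(K>k\mid W)\le A(1-G_k).$$
Take expectations and apply (6) and (5). ∎

**Proof of Corollary 1 and Theorem 3.** The complement of an interval $I$ is a disjoint union of a lower tail and an upper tail. So Theorem 2 gives
$$P(K\notin I)\le\tfrac43P(S\notin I). \tag{7}$$
This proves Corollary 1 and the first inequality of Theorem 3(a).

For the second inequality, let $M=m\rho f_t$, so that $|\mathbb ES-M|\le\gamma M$. Sums of independent Bernoulli variables satisfy the standard bounds
$$P(S\ge\mathbb ES+x)\le e^{-x^2/(2(\mathbb ES+x))},\qquad P(S\le\mathbb ES-x)\le e^{-x^2/(2\mathbb ES)}.$$
Apply them at the thresholds $(1+\lambda)M$ and $(1-\lambda)M$. In both cases $x\ge(\lambda-\gamma)M$, and the denominator is at most $2(1+\lambda)M$.

For (b), let $q_j=P(S_j\notin I_j)$ and $\Pi(c)=\prod_j(1-cq_j)_+$ for $c\ge0$. By (7) and independence, the left side is at most $1-\Pi(4/3)$. A product of nonnegative, nonincreasing convex functions is convex, and $\Pi(0)=1$. Hence $1-\Pi(4/3)\le\frac43(1-\Pi(1))$, which is the right side. ∎

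**Proof of Theorem 4.** Define
$$\psi(x)=\begin{cases}1-\sqrt{4x/3},&0\le x\le1/3,\\[2pt] \frac34(1-x)_+^2,&x\ge1/3.\end{cases}$$
At $x=1/3$, both pieces have value $1/3$, slope $-1$ and second derivative $3/2$. The second derivative, where it exists, is nonnegative and nonincreasing. So $\psi$ is convex, $\psi'$ is concave on $(0,\infty)$, and $x+\psi(x)\ge2/3$. On $[0,1]$, the function $\psi$ is decreasing and is its own inverse.

For $a,b\in[0,1]$ and $w\ge0$, define $L(a,b,w)\in[0,1]$ by
$$L(a,b,w)=\begin{cases}\min\{1,\ a+w(b-a)\},&a\le b,\\ \psi\big(L(\psi(a),\psi(b),w)\big),&a>b.\end{cases}$$
We claim that if $W\ge0$, $\mathbb EW=p$ and $\mathbb EW^2\le p$, then
$$\mathbb E\,L(a,b,W)\le(1-p)a+pb,\qquad\mathbb E\,\psi(L(a,b,W))\le(1-p)\psi(a)+p\psi(b). \tag{8}$$
The case $a=b$ is trivial. The case $a>b$ follows from the case $a<b$ applied to $\psi(a),\psi(b)$, which exchanges the two inequalities.

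Let $a<b$. The first inequality is immediate. For the second we use a quadratic majorant, as in the classical proof of Bennett's inequality. The function $h(w)=\psi(a+w(b-a))=\psi(L(a,b,w))$ is convex and has a concave derivative. Put
$$\eta=h'(1)-h(1)+h(0)\ge0,\qquad \ell(w)=(1-w)h(0)+wh(1)+\eta(w^2-w).$$
The difference $d=\ell-h$ vanishes at 0 and 1. Its derivative is convex and vanishes at 1 and, by Rolle's theorem, at some $\xi\in(0,1)$. So $d'\le0$ on $[\xi,1]$ and $d'\ge0$ elsewhere on $(0,\infty)$. Hence $d\ge0$, and
$$\mathbb Eh(W)\le\mathbb E\ell(W)\le(1-p)h(0)+ph(1).$$
This proves (8).

Now replace the direct answers one at a time. Set $v_0=\mathbf 1_{\mathcal A}$ and, for $y\in\{0,1\}^{n-i}$,
$$v_i(y)=L\big(v_{i-1}(0,y),\,v_{i-1}(1,y),\,W_i\big).$$
Take $Y$ independent of $W$, and apply (8) conditionally on $W_1,\dots,W_{i-1}$. This shows that neither $\mathbb E\,v_i(Y_{i+1},\dots,Y_n)$ nor $\mathbb E\,\psi(v_i(Y_{i+1},\dots,Y_n))$ increases with $i$. Thus
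$$\mathbb Ev_n\le P(Y\in\mathcal A),\qquad \mathbb E\psi(v_n)\le P(Y\notin\mathcal A).$$
The number $v_n$ depends only on $W$ and $\mathcal A$. Answer yes with probability $v_n/(v_n+\psi(v_n))$. The denominator is at least $2/3$, which gives both bounds. ∎

**Proof of Lemma 3.** Let $a=f'/f<1$ and $b=(1-\omega a)/(1-\omega)>1$. Let $Z=a$ with probability $\omega$, and $Z=b$ otherwise. Then $\mathbb EZ=1$, and the bound on $\omega$ gives
$$\operatorname{Var}Z=\frac{(1-a)^2\,\omega}{1-\omega}<\frac{1-f}{f}.$$
Take integers $\mu$ and $\Delta\ge\mu b$. Under $P_f$, let $D\sim\mathrm{Bin}(\Delta,\mu Z/\Delta)$ given $Z$. Under $P_{f'}$, let $D\sim\mathrm{Bin}(\Delta,\mu/\Delta)$. In each law, make every neighbor hidden independently with the stated prevalence.

Both laws have mean degree $\mu$. Their degree variances are at most $\mu+\mu^2\operatorname{Var}Z$ and $\mu$, respectively. So both obey (2) when $\mu$ is large. Under $P_f$, given $Z=a$, the answer has law $\mathrm{Bin}(\Delta,\mu f'/\Delta)$. This is also its law under $P_{f'}$. ∎

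**Proof of Theorem 5.** If (4) holds, Theorem 2 shows that $\hat f=K/n$ achieves $(A,B)$.

Conversely, take the laws of Lemma 3. They share $\mu_D$, so the estimator is the same function under both. Any event concerning $\hat f$ has $P_f$-probability at least $\omega^n$ times its $P_{f'}$-probability. Hence, for every $x$,
$$1\le P_{f'}(\hat f>x)+\omega^{-n}P_f(\hat f\le x). \tag{9}$$
Suppose $\hat f$ achieves $(A,B)$. Apply Definition 3 to (9), and let $\omega$ increase to its upper limit:
$$1\le A\,P_{f'}(\bar Y>x)+B\Big(1+\frac{(f-f')^2}{f(1-f)}\Big)^nP_f(\bar Y\le x). \tag{10}$$
At $x=0$ this reads
$$1\le A\big(1-(1-f')^n\big)+B\Big(1-2f'+\frac{f'^2}{f}\Big)^n. \tag{11}$$
Letting $f\to1$ gives $1\le A(1-g)+Bg^2$ with $g=(1-f')^n$. Every $g\in(0,1)$ has this form, and the endpoints follow by continuity. ∎

**Proof of Theorem 6.** (a) Take $0<f'<1/(2n)$, $y\in(2f',1/n)$ and $f\in((1+y)/2,1)$. Use (9) with $x=2f'$.

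Under $P_{f'}$, the event $\hat f>2f'$ is an error larger than $\lambda=f'$. The direct survey makes such an error only if $\bar Y\ne0$. So $P_{f'}(\hat f>x)\le C(1-(1-f')^n)$.

Under $P_f$, the event $\hat f\le2f'$ is an error larger than $\lambda=f-y>0$. The direct survey makes such an error only if $\bar Y=0$, because $y<1/n$ and $2f-y>1$. So $P_f(\hat f\le x)\le C(1-f)^n$.

We obtain (11) with $A=B=C$. Letting $f\to1$ gives $C\ge1/(1-g+g^2)$ for every $g\in\big((1-\frac1{2n})^n,1\big)$. This interval always contains $e^{-1/2}$. For $n=1$, let $g\to1/2$.

(b) Inequalities (10) and (11) hold whenever $f,f'\in I$. If $I=(0,f_{\max})$, fix $f\in I$ and put $f'=(\log2)/n$. The coefficients of $A$ and $B$ in (11) tend to $1/2$ and $1/4$. So $\liminf C_n(I)\ge4/3$, while $C_n(I)\le4/3$ by Theorem 2.

For general $I$, fix $f\in I$ and let $\tau=\sqrt{f(1-f)/n}$. Use (10) with $f'=f-\tau$ and $x=f-\frac32\tau$. The power in (10) equals $(1+1/n)^n$, which tends to $e$. By the central limit theorem, $P_{f'}(\bar Y>x)\to\Phi(1/2)$ and $P_f(\bar Y\le x)\to\Phi(-3/2)$. Finally, $\Phi(1/2)+e\,\Phi(-3/2)<0.874$. ∎

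**Proof of Theorem 7.** Let $\rho=\mu_D/\kappa$, and choose an integer $\Delta\ge\max\{2,\kappa,\mu_D\}$. Let $D=\Delta$ with probability $\mu_D/\Delta$, and $D=0$ otherwise. For $f\le\kappa/\Delta$, let a respondent of degree $\Delta$ answer $\kappa$ with probability $\Delta f/\kappa$, and 0 otherwise. This is a survey law with prevalence $f$ and $\phi=(\kappa-1)/(\Delta-1)$. It has $\kappa_t=\kappa$, and $X/\kappa$ is exactly Bernoulli$(\rho f)$.

Fix $0<f_0<\min\{\kappa/\Delta,1/\rho'\}$. For small $\varepsilon>0$, take the prevalences $f_0\pm\varepsilon$ and $\lambda=\varepsilon-\varepsilon^2$. No value of $\hat f$ is within $\lambda$ of both. By Chernoff's theorem, the larger of the two error probabilities is at least $e^{-nR+o(n)}$, uniformly over estimators. By Chernoff's bound, both error probabilities of $S'/(n\rho')$ are at most $2e^{-nR'}$. Taylor expansion of the two rates as $\varepsilon\to0$ gives
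$$R=\frac{\rho\,\varepsilon^2\,(1+o(1))}{2f_0(1-\rho f_0)},\qquad R'=\frac{\rho'\varepsilon^2\,(1+o(1))}{2f_0(1-\rho'f_0)} .$$
Since $\rho'>\rho$, we have $R'>R$ for a small enough fixed $\varepsilon$. Any $c\in(0,R'-R)$ then works. ∎
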